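\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{braket}
\usepackage{hyperref}

\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\tr}[1]{\mathrm{tr}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\IC}{\mathcal{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}
\numberwithin{equation}{section}

\title{Product testing with limited quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Harrow--Montanaro test uses a constant number of copies to decide whether a pure state of $n$ qudits of dimension $d$ is fully product or a constant distance from every such state. To do so it stores an entire copy, which takes $n\log d$ qubits. We show that this much memory is necessary, up to a constant factor, for every $d\geq 2$. More generally, we study adaptive testers that use $T$ copies and keep $k$ qubits, together with unlimited classical information, from each copy to the next. For large local dimension we determine the tradeoff up to constants: at fixed distance $\eps\leq 1/2$ the sample complexity is $\Theta(n\log d/k)$ whenever $\log d\leq k\leq n\log d$ and $d\geq (n\log d/k)^7$. For arbitrary $d$ we prove $k=\Omega(n\log d/T^{11})$, so a tester for $n$ qubits that uses $n^{o(1)}$ copies needs $n^{1-o(1)}$ qubits of memory. The proofs rest on a direct-sum form of no-cloning that is unaffected by the size of the classical memory. Finally, we give a tester for qubits that uses $O(\sqrt{n/k}\,\log n)$ copies when $\Omega(\log^2 n)\leq k\leq n$, which shows that the first tradeoff cannot hold in all dimensions. The exact tradeoff for qubits remains open.
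\end{abstract}

\tableofcontents

\section{Introduction}

Deciding whether a many-body state is entangled at all is one of the basic tasks of quantum property testing. In \emph{multipartite product (MP) testing}, one receives copies of a pure state $\ket{\psi}\in(\mathbb{C}^d)^{\otimes n}$ that is either of the form $\ket{\phi_1}\otimes\dotsm\otimes\ket{\phi_n}$ or $\eps$-far in trace distance from all such states, and must say which. Harrow and Montanaro~\cite{HM13} showed that $O(1/\eps^2)$ copies suffice, whatever $n$ and $d$ are. Their test performs a swap test on each site of two copies. Its analysis has since been sharpened in Refs.~\cite{SW22,BJW26}.

The price of this test is memory, since a whole copy must be kept coherent until the next one arrives. Beckey, Coffman, Shlosberg, Schatzki and Leditzky~\cite{BCSSL25} studied the opposite extreme, in which no quantum information is kept. They proved that $\Omega(\sqrt{d/n})$ copies are then required, so that memory gives an unbounded advantage when $d\gg n$. For two parties, lower bounds without memory also appear in Refs.~\cite{Har23,LW25,AB26}.

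These results show that some memory is needed, but not how much. It is consistent with them that a few stored qudits, holding a well-chosen sketch of the state, would restore constant sample complexity. Such a sketch is not obviously impossible: equality of classical strings can be tested with very short fingerprints, and a tester may also record any amount of classical data. In this work we rule it out, and for large $d$ we find the optimal tradeoff. We use the following model.

\begin{definition}[$(T,k)$-protocol]\label{def:protocol}
A $(T,k)$-protocol receives $T$ copies of a state, one at a time. Between arrivals it holds a classical register $X$ of arbitrary finite size and a quantum register $Q$ of dimension at most $2^k$. When a copy arrives, it applies an arbitrary instrument, chosen according to $X$, to $Q$ and that copy. The workspace within a step is unlimited, and $Q$ need never be reset. The protocol is an \emph{$\eps$-tester} if it has the following properties.
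\begin{itemize}
\item \textbf{Completeness.} It accepts every fully product pure state with probability at least $2/3$.
\item \textbf{Soundness.} It accepts every pure state that is $\eps$-far from all fully product pure states with probability at most $1/3$.
\end{itemize}
\end{definition}

Throughout, $n,d\geq 2$ and $k\geq 1$. We write $\log$ for the base-two logarithm. Implicit constants are absolute unless stated otherwise.

A single stored qudit already defeats the usual hard instance, which is a Haar random state versus a random product state: one swap test on one site tells them apart. The entanglement must therefore be placed where the tester is unlikely to look. Our lower bounds do this in three steps.
\begin{enumerate}
\item \textbf{Few sites can be cloned.} Take a product state with independent random phases, and stop the protocol between two copies. The classical record says very little about the copies to come, and $Q$ adds at most $2k$ bits. By the chain rule, the memory is of almost no help in producing an additional copy of a typical site.
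\item \textbf{Phase jumps go unnoticed.} For such a site, we show that the phases of all later copies can be shifted without the protocol noticing, even if it is given unlimited memory from then on.
\item \textbf{Gates are built from phase jumps.} The effect of a controlled phase gate on one copy is, exactly or approximately, a signed combination of operations that each contain such a shift. A randomly placed entangling gate therefore goes unnoticed too.
\end{enumerate}

\subsection{Results}

Our first result determines the tradeoff between copies and memory when the local dimension is large, which is the regime of the lower bound in Ref.~\cite{BCSSL25}.

\begin{theorem}[Optimal Tradeoff in Large Dimension, from Thms.~\ref{thm:large} and~\ref{thm:upper}]\label{thm:intro-large}
For $\eps\leq 1/2$, every $(T,k)$-protocol that is an $\eps$-tester satisfies
\begin{align}
T=\Omega\left(\min\left\{\frac{n\log d}{k},\ d^{1/7}\right\}\right).
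\end{align}
For $\log d\leq k\leq n\log d$, there is an $\eps$-tester with $T=O(n\log d/(k\eps^2))$. Hence, for fixed $\eps\leq 1/2$, for $k$ in this range, and for $d\geq (n\log d/k)^7$, the sample complexity is $\Theta(n\log d/k)$.
\end{theorem}

When $d\geq n^7$, this covers every memory size from one qudit to a full copy. The upper bound simply runs the Harrow--Montanaro test on as many random sites as fit in memory. The content of the theorem is that no encoding of the state, and no use of coherence across many copies, improves on this by more than a constant factor.

Our second result needs no assumption on $d$.

\begin{theorem}[Memory Lower Bound in Every Dimension, from Thm.~\ref{thm:all}]\label{thm:intro-all}
For $\eps\leq 1/2$, every $(T,k)$-protocol that is an $\eps$-tester satisfies
\begin{align}
k=\Omega\left(\frac{n\log d}{T^{11}}\right).
\end{align}
\end{theorem}

Thus the Harrow--Montanaro test uses the optimal amount of memory, up to a constant factor, among all constant-copy testers, even for qubits. Since the memoryless bound $\Omega(\sqrt{d/n})$ of Ref.~\cite{BCSSL25} is trivial for qubits, it gave no evidence for this. In both lower bounds, the states to be rejected are pure and are far from product across one fixed cut, which may be told to the tester.

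One might expect the law $Tk=\Theta(n\log d)$ to hold for all $d$. It does not, because small sites can be learned well enough to compress them.

\begin{theorem}[A Better Tradeoff for Qubits, from Thm.~\ref{thm:qubits}]\label{thm:intro-qubits}
Let $d=2$ and fix $\eps>0$. There is a constant $C_\eps$ such that, for $C_\eps\log^2 n\leq k\leq n$, there is an $\eps$-tester with $k$ qubits of memory and $T=O_\eps(\sqrt{n/k}\,\log n)$.
\end{theorem}

Bounded quantum memory has been studied for several other tasks. Chen, Cotler, Huang and Li~\cite{CCHL22} considered shadow tomography, Refs.~\cite{CGY24,GHYZ24} obtained tradeoffs for purity testing and estimation, and Arunachalam and Schatzki~\cite{AS26} treated stabilizer testing and learning. Ref.~\cite{Hier26} gives memory thresholds for constant-copy tests of local unitary equivalence to a fixed reference state. We are not aware of an earlier memory lower bound for MP testing that grows with the number of sites.

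Several ideas in the proofs come from elsewhere. The use of the chain rule follows direct-sum arguments in information complexity~\cite{BJKS04}. The principle behind the second step is close to Jozsa's stronger no-cloning theorem~\cite{Joz02} and to the entropic cloning bounds of Lemm and Wilde~\cite{LW17}. Our bound on the classical record is an entropic use of partial transposition, the tool of Refs.~\cite{Har23,AB26}. The third step resembles the signed decomposition of two-qubit gates by Mitarai and Fujii~\cite{MF21}. The qubit tester uses Schumacher compression~\cite{Sch95}.

\section{Preliminaries}

For a unit vector $\ket{\phi}$ we write $\phi=\ketbra{\phi}{\phi}$. Entropies are measured in nats. We use $S$ for von Neumann entropy, $H$ for Shannon entropy, $D(\cdot\|\cdot)$ for relative entropy, and $I$ for mutual information.

\subsection{Distances and Entropies}

Besides data processing and the chain rule, we need four facts. The first two are standard consequences of results in Ref.~\cite{Wil17}. Let $\alpha,\beta$ be states.

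\begin{enumerate}
\item[(F1)] The quantity $\|\sqrt\alpha-\sqrt\beta\|_2$ does not increase under channels, and
\begin{align}
\tfrac14\|\alpha-\beta\|_1^2\leq\|\sqrt\alpha-\sqrt\beta\|_2^2\leq D(\alpha\|\beta).
\end{align}
\item[(F2)] For Hermitian $G$, we have $\tr{\alpha G}\leq D(\alpha\|\beta)+\ln\tr{\beta e^{G}}$. This is the classical variational inequality applied to a measurement of $G$.
\item[(F3)] If $\Lambda$ is a unital, self-adjoint channel, then $S(\Lambda\alpha)-S(\alpha)\geq D(\alpha\|\Lambda^2\alpha)$. This is a special case of the entropy gain inequality of Buscemi, Das and Wilde~\cite{BDW16}.
\item[(F4)] A nonnegative integer random variable with mean at most $x$ has entropy at most
\begin{align}
g(x)\coloneqq x+x\ln(1+1/x).
\end{align}
This follows by comparison with the geometric distribution. The function $g$ is increasing, with $g(0)=0$.
\end{enumerate}

\subsection{Random Phase States}

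For a finitely supported distribution $P$ on $\mathbb{Z}^m$ and $\theta\in[0,2\pi)^m$, define
\begin{align}
\ket{P,\theta}=\sum_u\sqrt{P(u)}\,e^{iu\cdot\theta}\ket{u}.
\end{align}
We call $u$ the \emph{charge}. The phases $\theta$ will always be uniformly random, so the average of this state is diagonal, with entropy $H(P)$. For two distributions $P$ and $q$, the isometry
\begin{align}\label{eq:split}
\ket{w}\longmapsto\sum_u\sqrt{\frac{P(u)q(w-u)}{(P*q)(w)}}\ \ket{u}\ket{w-u}
\end{align}
does not depend on $\theta$ and maps $\ket{P*q,\theta}$ to $\ket{P,\theta}\ket{q,\theta}$.

One site of one copy will be in a state $\ket{\phi_\theta}=\ket{P_1,\theta}$. By Eq.~\eqref{eq:split}, we may identify $\ket{\phi_\theta}^{\otimes L}$ with $\ket{P_L,\theta}$, where $P_L$ is the $L$-fold convolution of $P_1$. We use two choices of $P_1$, each with a single-site projector $N$.

\begin{itemize}
\item \textbf{The flat ensemble}, for even $d$. Here $m=d$ and $P_1$ is uniform on the standard basis vectors, so $\ket{\phi_\theta}=d^{-1/2}\sum_a e^{i\theta_a}\ket{a}$. The charge of several copies is the type of the string of basis labels. We let $N$ project onto the first $d/2$ levels.
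\item \textbf{The sparse ensemble}, for $0<p\leq 1/2$. Here $m=1$ and $\ket{\phi_\theta}=\sqrt{1-p}\ket{0}+\sqrt{p}\,e^{i\theta}\ket{1}$. We let $N=\ketbra{1}{1}$. This ensemble uses only two levels, so it is available for every $d$.
\end{itemize}

In both cases $e^{i\omega N}$ acts on $\ket{\phi_\theta}$ by translating $\theta$. For a set $A$ of sites, let
\begin{align}
\rho_A=\E_\theta\Big[\Big(\bigotimes_{i\in A}\phi_{\theta_i}\Big)^{\otimes T}\Big],
\end{align}
where the $\theta_i$ are independent. For a set $b$ of sites, which we call a \emph{block}, let $N_b=\sum_{i\in b}N_i$.

\subsection{Protocols Stopped Between Two Copies}

Fix a protocol and $0\leq s\leq T$. For an operator $Y$ on the $T$ copies, let $\|Y\|_{(s)}$ be the trace norm of the operator on $X$, $Q$ and copies $s+1,\dots,T$ that is obtained by running the first $s$ steps on $Y$. For Hermitian $Y$, this is nonincreasing in $s$. It is unchanged if $Y$ is conjugated by a unitary on the copies after $s$. The acceptance probabilities on two inputs $\alpha,\beta$ differ by at most $\frac12\|\alpha-\beta\|_{(T)}$.

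Let $\mathcal{R}^{>s}_{b,\omega}$ denote conjugation by $e^{i\omega N_b}$ on each of the copies $s+1,\dots,T$. We call this a \emph{phase jump}.

\begin{definition}[Hidden Block]\label{def:hidden}
Fix $T$, $k$ and one of the two ensembles. A random block $b\subseteq A$ is \emph{$\eta$-hidden} if, for every $(T,k)$-protocol on the sites $A$, every $s$ and every $\omega$,
\begin{align}
\E_b\left\|\mathcal{R}^{>s}_{b,\omega}(\rho_A)-\rho_A\right\|_{(s)}\leq\eta.
\end{align}
\end{definition}

The condition is trivial for $s=T$.

\section{Hardness of Detecting a Phase Jump}\label{sec:jump}

In this section, fix a $(T,k)$-protocol on $A$ and a time $s<T$, and put $L=T-s$. Run the first $s$ steps on $\rho_A$. Let $W=XQ$ be the memory, let $B_i$ consist of the $L$ remaining copies of site $i$, and let $B=(B_i)_{i\in A}$.

For the analysis, we adjoin to each site a register $B_i'$ in the state $\ket{q,\theta_i}$, where $q$ is a finitely supported distribution on $\mathbb{Z}_{\geq0}^m$ to be chosen later. The protocol never sees these registers. Set
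\begin{align}
P'=P_L*q\qquad\text{and}\qquad\delta_i=I(B_i':W\,|\,B).
\end{align}
Informally, $\delta_i$ measures how much the memory would help in cloning site $i$.

\subsection{A Direct-sum Form of No-cloning}

\begin{lemma}[Few Sites Can Be Cloned]\label{lem:sum}
Let $\bar u,\bar w\in\mathbb{R}^m$ be the means of $P_s$ and $P'$. Then
\begin{align}
\frac{1}{|A|}\sum_{i\in A}\delta_i\leq\frac{2k}{|A|}+\sum_{a=1}^m g(\bar u_a\bar w_a).
\end{align}
\end{lemma}

\begin{proof}
The marginal on $BB'$ is a product over sites, so $I(B_i':B'_{<i}|B)=0$. Hence
\begin{align}
I(B_i':W|BB'_{<i})=I(B_i':WB'_{<i}|B)\geq\delta_i.
\end{align}
Summing over $i$ gives
\begin{align}
\sum_i\delta_i\leq I(B':W|B)\leq I(BB':XQ)\leq I(BB':X)+2k.
\end{align}

It remains to bound $I(BB':X)$. Given a value of $X$, the state of $BB'$ is a mixture of the states $\bigotimes_i\ket{P',\theta_i}$. Complex conjugation preserves the entropy of every such mixture. Therefore $I(BB':X)=I(F:X)$, where $F$ is a register in the state $\bigotimes_i\ket{P',-\theta_i}$. The register $X$ is obtained by a channel from the first $s$ copies, which we denote by $C$. So $I(F:X)\leq I(F:C)$.

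The state of $CF$ is a product over sites. Let $u\sim P_s$ and $w\sim P'$ be independent. By Eq.~\eqref{eq:split}, the state $\ket{P_s,\theta}\ket{P',-\theta}$ is isometric to the phase state whose charge has the law of $u-w$. One site therefore contributes
\begin{align}
H(u)+H(w)-H(u-w)=H(u,w\,|\,u-w)\leq\sum_a H\big(\min(u_a,w_a)\big),
\end{align}
since $u-w$ and the coordinatewise minima determine $u$ and $w$. Finally, $\min(u_a,w_a)\leq u_aw_a$ for nonnegative integers, and we apply (F4).
\end{proof}

We now look at a single site $i$. Let $W_i$ consist of $W$ and all $B_j$ with $j\neq i$. Let $\sigma_\theta$ be the state of $W_i$ given $\theta_i=\theta$, and let $\bar\sigma=\E_\theta\sigma_\theta$. For any charge distribution $P$, define
\begin{align}
\Omega_P=\E_\theta\big[\sigma_\theta\otimes\ketbra{P,\theta}{P,\theta}\big].
\end{align}
Thus $\Omega_{P_L}$ is the full state of $WB$, and $\Omega_{P'}$ is the state of $WBB_i'$. Let $\DC$ denote complete dephasing of the charge register. Then $\DC\Omega_P=\bar\sigma\otimes\mathrm{diag}(P)$.

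For $w$ in the support of $P'$, put $\pi(a|w)=q(a)P_L(w-a)/P'(w)$. Let $\Lambda$ be the channel on the charge register with Kraus operators
\begin{align}
K_a=\sum_w\sqrt{\pi(a|w)}\,\ketbra{w}{w}.
\end{align}
It is unital and self-adjoint.

\begin{lemma}[Cloning Information Controls Dephasing]\label{lem:local}
We have $\delta_i\geq S(\Lambda\Omega_{P'})-S(\Omega_{P'})$.
\end{lemma}

\begin{proof}
Write $\IC(\cdot)$ for the mutual information between $W_i$ and the charge register. Since $B_iB_i'$ is independent of the other $B_j$,
\begin{align}
\delta_i=I(B_i':W_i|B_i)=\IC(\Omega_{P'})-\IC(\Omega_{P_L}).
\end{align}
Let $J_a\ket{u}=\ket{u+a}$. From the definitions,
\begin{align}
K_a\ket{P',\theta}=\sqrt{q(a)}\,e^{ia\cdot\theta}J_a\ket{P_L,\theta},
\qquad\text{so}\qquad
\Lambda\Omega_{P'}=\sum_aq(a)J_a\Omega_{P_L}J_a^\dagger.
\end{align}
Data processing gives $\IC(\Lambda\Omega_{P'})\leq\IC(\Omega_{P_L})$. The states $\Omega_{P'}$ and $\Lambda\Omega_{P'}$ have the same two marginals, so
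\begin{align*}
\delta_i\geq\IC(\Omega_{P'})-\IC(\Lambda\Omega_{P'})=S(\Lambda\Omega_{P'})-S(\Omega_{P'}).\tag*{\qedhere}
\end{align*}
\end{proof}

\subsection{Phase Jumps in the Flat Ensemble}

Pinsker's inequality would turn Lemma~\ref{lem:local} into an error of order $\sqrt{\delta_i}$. The optimal tradeoff requires the stronger bound $\delta_i/\ln d$. We obtain it by averaging a test over many groups of additional copies.

\begin{proposition}[A Random Qudit Is Hidden]\label{prop:flat}
Let $d$ be even, with $d\geq(2T)^7$. In the flat ensemble, a uniformly random site of $A$ is $\eta$-hidden, where
\begin{align}
\eta=O\left(\frac{k}{|A|\ln d}+\frac{T}{d^{2/7}}\right).
\end{align}
\end{proposition}

\begin{proof}
Let $r=\lceil d^{2/3}\rceil$, so that $2T\leq r\leq d$. Take $q=P_{r-L}$, so that $B_iB_i'$ consists of $r$ copies of site $i$. All coordinates of $\bar u$ and $\bar w$ equal $s/d$ and $r/d$, respectively. Lemma~\ref{lem:sum} gives
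\begin{align}\label{eq:flat-delta}
\E_i\,\delta_i\leq\frac{2k}{|A|}+d\cdot g\!\left(\frac{Tr}{d^2}\right)\leq\frac{2k}{|A|}+O\left(\frac{T\ln d}{d^{1/3}}\right).
\end{align}
Fix $i$, and write $\Omega=\Omega_{P_r}$ and $\Omega^*=\Lambda^2\Omega$. We regard both as states of $W_i$ and $r$ qudits, supported on the symmetric subspace of those qudits. By Lemma~\ref{lem:local} and (F3),
\begin{align}\label{eq:flat-D}
D(\Omega\|\Omega^*)\leq\delta_i.
\end{align}

\noindent\textbf{Step 1: small marginals of $\Omega^*$ are nearly dephased.}
Put $\ell=2L$ and $\kappa=\ell L(1/r+1/d)$. We claim that the marginal $\Omega^*_\ell$ of $\Omega^*$ on $W_i$ and any $\ell$ qudits satisfies
\begin{align}\label{eq:marginal}
\|\Omega^*_\ell-\DC\Omega_{P_\ell}\|_1\leq4\sqrt\kappa.
\end{align}
Use Eq.~\eqref{eq:split} to split the total charge as $u+v$, where $u$ belongs to these $\ell$ qudits. Each $K_a$ is diagonal in $(u,v)$. Tracing out the other qudits gives
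\begin{align}
\Omega^*_\ell=\sum_vP_{r-\ell}(v)\,\Lambda_v^2\Omega_{P_\ell},
\end{align}
where $\Lambda_v$ has Kraus operators $\sum_u\sqrt{\pi(a|u+v)}\ketbra{u}{u}$.

The Kraus label $a$ nearly determines $u$ once $v$ is known. Indeed, $(u,v,a)$ can be sampled as follows. Draw $r$ uniform symbols from $\{1,\dots,d\}$. Let $u$ and $v$ be the types of the first $\ell$ symbols and of the remaining symbols. Delete $L$ uniformly random positions, and let $a$ be the type of what is left. The coordinatewise positive part $(a-v)_+$ equals $u$ unless a deleted position is among the first $\ell$ or holds the same symbol as one of them. By a union bound, this has probability at most $\kappa$.

Let $\kappa_v$ be the probability that $(a-v)_+\neq u$, given $v$. Purify $\Omega_{P_\ell}$ and implement $\Lambda_v$ by an isometry that writes $a$ into a new register. Discarding all terms with $(a-v)_+\neq u$ changes the resulting vector by $\sqrt{\kappa_v}$ in norm. It therefore changes the reduced state by at most $2\sqrt{\kappa_v}$ in trace norm. The new reduced operator is diagonal in $u$. Since $\DC\Lambda_v=\Lambda_v\DC=\DC$, it follows that
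\begin{align}
\|\Lambda_v^2\Omega_{P_\ell}-\DC\Omega_{P_\ell}\|_1\leq\|\Lambda_v\Omega_{P_\ell}-\DC\Lambda_v\Omega_{P_\ell}\|_1\leq4\sqrt{\kappa_v}.
\end{align}
Averaging over $v$ proves Eq.~\eqref{eq:marginal}.

\medskip
\noindent\textbf{Step 2: a second moment bound.}
Let $\tau_i=\|\Omega_{P_L}-\DC\Omega_{P_L}\|_1$. Choose a Hermitian $M$ with $\|M\|\leq1$ and $\tr{M(\Omega_{P_L}-\DC\Omega_{P_L})}=\tau_i$. Put $M_0=M-\DC M$, extended by zero outside the symmetric subspace. Then $\|M_0\|\leq2$ and $\tr{M_0\Omega_{P_L}}=\tau_i$.

Consider the Hermitian operator $f(\theta)=\bra{P_L,\theta}M_0\ket{P_L,\theta}$ on $W_i$. Writing $M_{uu'}=\bra{u}M\ket{u'}$, we have
\begin{align}
f(\theta)=\sum_{z\neq0}e^{-iz\cdot\theta}f_z,\qquad f_z=\sum_{u-u'=z}\sqrt{P_L(u)P_L(u')}\,M_{uu'}.
\end{align}
Each $z$ that occurs is nonzero and has coordinate sum zero, so it has a positive coordinate $j$. Every $u$ in the sum for $f_z$ then has $u_j\geq1$, and the total probability of such $u$ is at most $L/d$. By Cauchy--Schwarz,
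\begin{align}\label{eq:second}
\E_\theta f(\theta)^2=\sum_zf_z^\dagger f_z\leq\frac Ld\sum_{u'}P_L(u')\sum_uM_{uu'}^\dagger M_{uu'}\leq\frac Ld\,\Id.
\end{align}

\medskip
\noindent\textbf{Step 3: averaging the test.}
Form $h=\lfloor r/L\rfloor$ disjoint groups of $L$ qudits. Let $M_0^{(j)}$ act on $W_i$ and group $j$, and let $G=h^{-1}\sum_jM_0^{(j)}$. Then $\|G\|\leq2$ and $\tr{\Omega G}=\tau_i$.

In the state $\DC\Omega_{P_{2L}}=\bar\sigma\otimes\E_\theta\phi_\theta^{\otimes2L}$, the mean of $M_0^{(1)}$ is zero. The mean of $M_0^{(1)}M_0^{(2)}$ is $\E_\theta\tr{\bar\sigma f(\theta)^2}$. Eqs.~\eqref{eq:marginal} and~\eqref{eq:second} thus give
\begin{align}
\left|\tr{\Omega^*G}\right|\leq8\sqrt\kappa,\qquad\tr{\Omega^*G^2}\leq\frac4h+16\sqrt\kappa+\frac Ld.
\end{align}
Both bounds are $O(Td^{-1/3})$.

For $\mu>0$ and $|x|\leq2$, we have $e^{\mu x}\leq1+\mu x+e^{2\mu}x^2/4$. Apply (F2) to $\mu G$ with $\mu=(\ln d)/42$, and use Eq.~\eqref{eq:flat-D}. Since $e^{2\mu}=d^{1/21}$ and $\frac13-\frac1{21}=\frac27$,
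\begin{align}
\tau_i\leq\frac{\delta_i}{\mu}+\tr{\Omega^*G}+\frac{e^{2\mu}}{4\mu}\tr{\Omega^*G^2}\leq\frac{42\,\delta_i}{\ln d}+O\left(\frac{T}{d^{2/7}}\right).
\end{align}
A phase jump on site $i$ fixes $\DC\Omega_{P_L}$, so it moves $\Omega_{P_L}$ by at most $2\tau_i$ in trace norm. Averaging over $i$ and using Eq.~\eqref{eq:flat-delta} completes the proof.
\end{proof}

\subsection{Phase Jumps in the Sparse Ensemble}

For qubits, a small excitation probability plays the role of a large dimension.

\begin{proposition}[A Random Block of Qubits Is Hidden]\label{prop:sparse}
In the sparse ensemble, a uniformly random block $b\subseteq A$ of a given size $\lambda/p$ is $6\sqrt{\lambda\zeta}$-hidden, for any
\begin{align}
\zeta\geq\frac{2k}{p|A|}+17\,T^2p\ln\frac1p.
\end{align}
\end{proposition}

\begin{proof}
Take $q$ on $\{0,1\}$ with $q(1)/q(0)=P_L(1)/P_L(0)=Lp/(1-p)$. Then $\bar u\leq Tp$ and $\bar w\leq3Tp$. A variable $w\sim P'$ is a sum of independent bits, so
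\begin{align}
\nu\coloneqq\Pr[w\geq2]\leq\bar w^2/2\leq\tfrac92T^2p^2.
\end{align}
For $p\leq1/2$, we have $g(3T^2p^2)\leq3T^2p^2(1+2\ln(1/p))$. Lemma~\ref{lem:sum} therefore gives
\begin{align}\label{eq:sparse-delta}
\E_i\,\delta_i+\nu\leq p\zeta.
\end{align}

Fix a site $i$. Write $\pi(1|w)=\sin^2\gamma_w$ with $\gamma_w\in[0,\pi/2]$. Our choice of $q$ gives $\gamma_0=0$ and $\gamma_1=\pi/4$. The operator $U=K_0+iK_1=\mathrm{diag}(e^{i\gamma_w})$ is unitary, and
\begin{align}
\Lambda\Omega_{P'}=\tfrac12(\Omega_++\Omega_-),\qquad\Omega_\pm=U^{\pm1}\Omega_{P'}U^{\mp1}.
\end{align}
Let $Z=\sqrt{\Omega_{P'}}$, with blocks $Z_{ww'}$ in the charge basis. By Lemma~\ref{lem:local} and (F1),
\begin{align}
\delta_i\geq\tfrac12\sum_\pm D(\Omega_\pm\|\Lambda\Omega_{P'})\geq\tfrac14\|UZU^\dagger-U^\dagger ZU\|_2^2\geq\tfrac12\left(\|Z_{01}\|_2^2+\|Z_{10}\|_2^2\right).
\end{align}
Since $\sum_{w'}\|Z_{ww'}\|_2^2=P'(w)$, the blocks with $w\geq2$ or $w'\geq2$ have total squared norm at most $2\nu$. Hence
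\begin{align}\label{eq:offdiag}
\sum_{w\neq w'}\|Z_{ww'}\|_2^2\leq2(\delta_i+\nu).
\end{align}
The left side equals half the average over $\omega$ of $\|Z-R_\omega ZR_\omega^\dagger\|_2^2$, where $R_\omega\ket{w}=e^{i\omega w}\ket{w}$. Under Eq.~\eqref{eq:split}, $R_\omega$ is a product of phase shifts on $B_i$ and on $B_i'$. By (F1), the bound~\eqref{eq:offdiag} therefore also holds for the square root of the state with $B_i'$ traced out.

That state is the state $\Gamma$ of $WB$, which does not depend on $i$. Decompose $\sqrt\Gamma=\sum_{z\in\mathbb{Z}^A}Y_z$, where $Y_z$ contains the matrix entries whose row and column charges on $B_i$ differ by $z_i$ for each $i$. These components are orthogonal. We have just shown that $\sum_{z:z_i\neq0}\|Y_z\|_2^2\leq2(\delta_i+\nu)$ for every $i$.

A phase jump on $b$ multiplies $Y_z$ by $\exp(i\omega\sum_{j\in b}z_j)$. If $\Gamma_b$ is the state after the jump, then
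\begin{align}
\|\Gamma-\Gamma_b\|_1^2\leq4\left\|\sqrt\Gamma-\sqrt{\Gamma_b}\right\|_2^2\leq16\sum_{i\in b}\ \sum_{z:z_i\neq0}\|Y_z\|_2^2\leq32\sum_{i\in b}(\delta_i+\nu).
\end{align}
By Eq.~\eqref{eq:sparse-delta}, the average over $b$ is at most $32\lambda\zeta$. The claim follows from Jensen's inequality.
\end{proof}

\section{Hardness of Product Testing with Limited Memory}

A sequence of copies with a phase jump is not a legal input for a tester, because the copies are not identical. We now pass to identical copies of an entangled pure state.

\subsection{Hiding an Entangling Gate}

For disjoint blocks $b_1,b_2$, define the diagonal unitary
\begin{align}
U_{b_1,b_2}=(-1)^{N_{b_1}N_{b_2}}.
\end{align}
Let $\ket{\alpha}$ and $\ket{\beta}$ be the product states of one copy of the two blocks, and put $V=e^{i\pi N_{b_1}}$. Write $\ket\beta=\sum_j\ket{\beta_j}$, where $\ket{\beta_j}$ is the component with $N_{b_2}=j$. Let $\ket e$ and $\ket o$ be the sums of the components with $j$ even and $j$ odd. Then
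\begin{align}\label{eq:gate}
U_{b_1,b_2}\ket\alpha\ket\beta=\ket\alpha\ket e+V\ket\alpha\ket o.
\end{align}
We will compare $\ketbra oe$ with
\begin{align}\label{eq:Xi}
\Xi\coloneqq\sum_j\ketbra{\beta_{j+1}}{\beta_j}=\int_0^{2\pi}e^{-i\omega}\left(e^{i\omega N_{b_2}}\beta e^{-i\omega N_{b_2}}-\beta\right)\frac{d\omega}{2\pi}.
\end{align}

\begin{lemma}[A Gate Between Hidden Blocks Is Hidden]\label{lem:gate}
Let $A_1,A_2\subseteq[n]$ be disjoint. Let $b_1\subseteq A_1$ and $b_2\subseteq A_2$ be independent random blocks that are $\eta_1$-hidden and $\eta_2$-hidden. Suppose that $\braket{o|o}\leq y$ and $\|\ketbra oe-\Xi\|_1\leq\xi$ always hold. Then, for every $(T,k)$-protocol, applying $U_{b_1,b_2}$ to every copy in $\rho_{[n]}$ changes the acceptance probability by at most
\begin{align}
T\,(y\eta_1+4\eta_2+2\xi)
\end{align}
in absolute value, on average over $b_1$ and $b_2$.
\end{lemma}

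\begin{proof}
We first consider a phase shift on a single copy. Let $\mathcal{R}^{(t)}_{b,\omega}$ be conjugation by $e^{i\omega N_b}$ on copy $t$ alone, so that $\mathcal{R}^{>t}\mathcal{R}^{(t)}=\mathcal{R}^{>t-1}$. If $b\subseteq A$ is $\eta$-hidden, then
\begin{align}
\E_b\|\mathcal{R}^{(t)}\rho_A-\rho_A\|_{(t)}&=\E_b\|\mathcal{R}^{>t-1}\rho_A-\mathcal{R}^{>t}\rho_A\|_{(t)}\notag\\
&\leq\E_b\|\mathcal{R}^{>t-1}\rho_A-\rho_A\|_{(t-1)}+\E_b\|\mathcal{R}^{>t}\rho_A-\rho_A\|_{(t)}\leq2\eta.\label{eq:single}
\end{align}
This bound remains true if the sites outside $A$ are present and are in any state that is a product across the $T$ copies and does not depend on $b$ or on the phases in $A$. Indeed, a protocol on $A$ can prepare those sites itself at each step without using quantum memory, and their later copies do not affect the trace norm. If their state on copy $t$ is replaced by a Hermitian operator $O$, splitting $O$ into positive and negative parts gives the bound $2\eta\|O\|_1$.

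Now apply the gate to the copies one at a time, starting from the last. Let $\Delta_t$ be the change in $\rho_{[n]}$ caused by applying it to copy $t$ alone. Gates on later copies do not affect $\|\cdot\|_{(t)}$, so the acceptance probability changes by at most $\frac12\sum_t\|\Delta_t\|_{(t)}$. By Eq.~\eqref{eq:gate}, the change on the two blocks of copy $t$ is
\begin{align}\label{eq:change}
(V\alpha V-\alpha)\otimes\ketbra oo+\Big[(V-\Id)\alpha\otimes\ketbra oe+\mathrm{h.c.}\Big].
\end{align}

For the first term, condition on $b_2$ and on all phases outside $A_1$. Eq.~\eqref{eq:single} for $b_1$, with $\omega=\pi$, bounds its average contribution by $2y\eta_1$.

In the second term, replacing $\ketbra oe$ by $\Xi$ costs at most $4\xi$ in trace norm. By Eq.~\eqref{eq:Xi}, the result is
\begin{align}
\int_0^{2\pi}O_\omega\otimes\left(e^{i\omega N_{b_2}}\beta e^{-i\omega N_{b_2}}-\beta\right)\frac{d\omega}{2\pi},\qquad O_\omega=e^{-i\omega}(V-\Id)\alpha+\mathrm{h.c.},
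\end{align}
where $\|O_\omega\|_1\leq4$. Condition on $\omega$, on $b_1$, and on all phases outside $A_2$. Eq.~\eqref{eq:single} for $b_2$ bounds the average contribution by $8\eta_2$.

Thus $\E\|\Delta_t\|_{(t)}\leq2y\eta_1+8\eta_2+4\xi$. Summing over $t$ proves the lemma.
\end{proof}

For the two lower bounds, divide the sites into fixed halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each half has at least $n/3$ sites.

\subsection{The Optimal Lower Bound in Large Dimension}

\begin{theorem}\label{thm:large}
For $\eps\leq1/2$, every $(T,k)$-protocol that is an $\eps$-tester satisfies
\begin{align}
T=\Omega\left(\min\left\{\frac{n\log d}{k},\ d^{1/7}\right\}\right).
\end{align}
\end{theorem}

\begin{proof}
By discarding one level if necessary, we may assume that $d$ is even. We may also assume $d\geq(2T)^7$, since otherwise there is nothing to prove.

Use the flat ensemble, and let $b_1$ and $b_2$ be uniformly random single sites in the two halves. Then $\bra\alpha V\ket\alpha=0$ and $\braket{e|e}=\braket{o|o}=1/2$. The state in Eq.~\eqref{eq:gate} therefore has two equal Schmidt coefficients. After the gate, the $n$-qudit state has squared overlap at most $1/2$ with every product state, so it is $1/\sqrt2$-far from product. The gate must thus lower the acceptance probability by at least $1/3$.

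Since $N_{b_2}$ takes only the values $0$ and $1$, we have $\Xi=\ketbra oe$. Lemma~\ref{lem:gate} with $\xi=0$ and Proposition~\ref{prop:flat} give
\begin{align}
\frac13\leq O\left(\frac{Tk}{n\log d}+\frac{T^2}{d^{2/7}}\right).
\end{align}
One of the two terms is bounded below by a constant, which proves the theorem.
\end{proof}

\subsection{A Lower Bound in Every Dimension}

For a block of qubits, $N_{b_2}$ can exceed one, and then $\Xi\neq\ketbra oe$. We make this error small by choosing $b_2$ so that it is rarely excited. Each gate then creates little entanglement, so we apply many gates.

\begin{theorem}\label{thm:all}
For $\eps\leq1/2$ and every $d\geq2$, every $(T,k)$-protocol that is an $\eps$-tester satisfies
\begin{align}
k=\Omega\left(\frac{n}{T^{10}\log(2T)}\right)\qquad\text{and}\qquad k=\Omega\left(\frac{n\log d}{T^{11}}\right).
\end{align}
\end{theorem}

\begin{proof}
Use the sparse ensemble with
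\begin{align}
\lambda=\frac1{10^4T^2},\qquad p=\frac{\lambda}{\lceil C_1T^4\log(2T)\rceil},\qquad\zeta=\frac{12k}{pn}+17\,T^2p\ln\frac1p.
\end{align}
Suppose that $n\geq C_2kT^{10}\log(2T)$. Choose the absolute constant $C_1$ large enough, and then $C_2$ large enough. This makes $T^4\zeta$ smaller than any prescribed constant, so we may assume
\begin{align}\label{eq:params}
60\,T\sqrt{\zeta/\lambda}\leq\frac15\qquad\text{and}\qquad\frac{2}{\lambda p}\leq\frac n6.
\end{align}

We choose $2/\lambda$ gates in succession. For each one, choose $b_1$ of size $1/p$ uniformly from the unused sites of the first half. Independently, choose $b_2$ of size $\lambda/p$ uniformly from the unused sites of the second half. By Eq.~\eqref{eq:params}, at least $n/6$ sites in each half are always unused.

\medskip
\noindent\textbf{The final state is far from product.}
For each gate,
\begin{align}
c\coloneqq\bra\alpha V\ket\alpha=(1-2p)^{1/p}\leq e^{-2},\qquad y_0\coloneqq\braket{o|o}=\frac{1-(1-2p)^{\lambda/p}}2\in[\lambda/2,\lambda].
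\end{align}
The state in Eq.~\eqref{eq:gate} has Schmidt rank two, and the product of its squared Schmidt coefficients is $y_0(1-y_0)(1-c^2)\geq\lambda/5$. The larger of them is therefore at most $1-\lambda/5$. The gates act on disjoint sites. Across the two halves, the largest squared Schmidt coefficient of the final state is thus at most
\begin{align}
(1-\lambda/5)^{2/\lambda}\leq e^{-2/5}<3/4.
\end{align}
So this state is $1/2$-far from product.

\medskip
\noindent\textbf{The gates go unnoticed.}
In the state $\ket\beta$, the value of $N_{b_2}$ is binomial with mean $\lambda$. Hence $\sum_{j\geq j_0}\|\beta_j\|^2\leq\lambda^{j_0}/j_0!$. It follows that
\begin{align}
\big\|\ketbra oe-\ketbra{\beta_1}{\beta_0}\big\|_1\leq\frac{\lambda^{3/2}}{\sqrt6}+\frac{\lambda^{3/2}}{\sqrt2},\qquad
\big\|\Xi-\ketbra{\beta_1}{\beta_0}\big\|_1\leq\sum_{j\geq1}\|\beta_{j+1}\|\|\beta_j\|\leq\frac{\lambda^{3/2}}{\sqrt2}.
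\end{align}
We may therefore take $\xi=2\lambda^{3/2}$ and $y=\lambda$ in Lemma~\ref{lem:gate}.

Consider one gate and condition on all earlier ones. Applying the earlier gates to each arriving copy and then running the tester is again a $(T,k)$-protocol. By Proposition~\ref{prop:sparse}, Lemma~\ref{lem:gate} applies to it with $\eta_1=6\sqrt\zeta$ and $\eta_2=6\sqrt{\lambda\zeta}$. All the gates together change the average acceptance probability by at most
\begin{align}
\frac{2T}\lambda\left(6\lambda\sqrt\zeta+24\sqrt{\lambda\zeta}+4\lambda^{3/2}\right)\leq60\,T\sqrt{\zeta/\lambda}+8T\sqrt\lambda\leq0.28<\frac13.
\end{align}
This contradicts completeness and soundness, and proves the first bound.

For the second bound, Theorem~\ref{thm:large} gives either $k=\Omega(n\log d/T)$ or $T=\Omega(d^{1/7})$. In the former case we are done. In the latter case $\log d=O(\log(2T))$, and the claim follows from the first bound because $\log^2(2T)=O(T)$.
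\end{proof}

\section{Product Testers with Limited Memory}

Both of our testers rely on the soundness of the Harrow--Montanaro test.

\begin{lemma}[Soundness of the Product Test~\cite{HM13}]\label{lem:HM}
There is an absolute constant $c_0>0$ with the following property. If a pure state $\ket\psi$ is $\eps$-far from product and a swap test is applied to each of the $n$ sites of $\ket\psi^{\otimes2}$, then at least one test fails with probability at least $c_0\eps^2$.
\end{lemma}

The $n$ swap tests commute. If we perform only a uniformly random set of $j$ of them, one of these therefore fails with probability at least $c_0\eps^2j/n$.

\begin{theorem}\label{thm:upper}
For $\log d\leq k\leq n\log d$, there is an $\eps$-tester with $k$ qubits of memory and $T=O(n\log d/(k\eps^2))$.
\end{theorem}

\begin{proof}
Let $j=\lfloor k/\log d\rfloor\geq k/(2\log d)$. Store $j$ random sites of one copy and swap test them against the next copy. Repeat this $\lceil2n/(c_0\eps^2j)\rceil$ times, and reject if any test fails. Product states are always accepted. An $\eps$-far state is accepted with probability at most $e^{-2}$.
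\end{proof}

For qubits one can store many more than $k$ sites. Once each qubit is known approximately, a product state is concentrated on strings of low Hamming weight in the learned basis.

\begin{theorem}\label{thm:qubits}
Let $d=2$ and fix $\eps>0$. For every integer $t$ with $1\leq t\leq\sqrt n$, there is an $\eps$-tester that uses $O_\eps(t)$ copies and $O_\eps(n\log^2n/t^2)$ qubits of memory.
\end{theorem}

Theorem~\ref{thm:intro-qubits} follows by taking $t$ to be a large enough multiple of $\sqrt{n/k}\,\log n$.

\begin{proof}
For a sufficiently large absolute constant $C$, put
\begin{align}
j=\lceil n/t\rceil,\qquad R=\left\lceil\frac{4t}{c_0\eps^2}\right\rceil,\qquad\eta=\frac{C\log n}{t},\qquad w=\lceil6j\eta+\log(20R)\rceil.
\end{align}
The tester proceeds as follows.
\begin{enumerate}
\item Measure every qubit in each of the three Pauli bases on $t$ copies. Normalize each empirical Bloch vector, choosing any direction if it is zero. Rotate all later copies so that this direction becomes $\ket0$.
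\item Repeat the following $R$ times, using two copies each time.
\begin{enumerate}
\item Choose a uniformly random set of $j$ sites. On the first copy, measure the projector $P$ onto strings of weight at most $w$ on these sites. Reject if the weight is larger, and otherwise store these sites.
\item Swap test the stored sites against the second copy, and reject if any test fails.
\end{enumerate}
\item Accept.
\end{enumerate}

The stored state lies in a subspace of dimension at most $(j+1)^w$. Since $t\leq\sqrt n$, the memory used is $w\log(j+1)=O_\eps(n\log^2n/t^2)$. The number of copies is $3t+2R$.

Let $\ket v=\ket\psi^{\otimes2}$, and let $\Pi$ project onto the event that all $j$ swap tests pass. One round rejects with probability
\begin{align}\label{eq:reject}
\|(\Id-P)\ket v\|^2+\|(\Id-\Pi)P\ket v\|^2.
\end{align}
By the triangle inequality, this is at least $\frac12\|(\Id-\Pi)\ket v\|^2$, whichever bases were learned. If $\ket\psi$ is $\eps$-far from product, each round thus rejects with probability at least $c_0\eps^2/(2t)$. The tester then accepts with probability at most $e^{-2}$.

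Now suppose that $\ket\psi$ is product. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every empirical Bloch vector is within distance $\sqrt\eta$ of the true one. Normalization at most doubles this distance. The infidelity of two pure qubit states is a quarter of their squared Bloch distance, so each rotated qubit has weight at most $\eta$ on $\ket1$. Since $w\geq6j\eta$, the Chernoff bound gives
\begin{align}
\|(\Id-P)\ket v\|^2\leq2^{-w}\leq\frac1{20R}.
\end{align}
Because $\Pi\ket v=\ket v$, the second term in Eq.~\eqref{eq:reject} is at most the first. The total rejection probability is at most $0.1+0.1<1/3$.
\end{proof}

\section{Conclusions and Future Directions}

We have shown that product testing with a constant number of copies requires a quantum memory comparable in size to the state, in every local dimension. When $d$ is a sufficiently large polynomial in the number of copies, copies and memory are exchanged at the rate $Tk=\Theta(n\log d)$ for fixed $\eps\leq1/2$, and storing random sites is optimal.

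For qubits our bounds do not match. For fixed $\eps\leq 1/2$ and $T$ between a large constant and $\sqrt n$, they place the optimal memory between $n/T^{10}$ and $n/T^2$, up to logarithmic factors. The lower bound adds the effects of different copies by the triangle inequality, and we expect this to be wasteful.

\begin{openquestion}[The Tradeoff for Qubits]
Is the memory $n/T^2$ achieved in Theorem~\ref{thm:qubits} optimal up to logarithmic factors?
\end{openquestion}

Our lower bounds also do not improve as $\eps$ decreases.

\begin{openquestion}[Dependence on the Distance]
For $d$ sufficiently large in terms of $n$ and $1/\eps$, and $\log d\leq k\leq n\log d$, are $\Omega(n\log d/(k\eps^2))$ copies necessary?
\end{openquestion}

\end{document}
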